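\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\begin{center}
{\large\bf Exact Coalescence of the Multivariate Forward Search,\\ with a Test for Location when the Scatter is Unknown}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multivariate forward search enlarges a subset of a sample of size $n$ one step at a time, re-estimating location and scatter at every step. We prove that, with probability tending to one, the searches from all initial subsets of size $o(n)$ consist of exactly the same observations after $o(n)$ steps. This holds for every elliptical law with a continuous strictly decreasing generator, without moment conditions, and for a class of skewed and heavy-tailed unimodal laws. For the latter class in dimension $d$, all searches started by step $m$ agree approximately at step $2m$ if and only if $m\gg n^{4/(d+4)}$. We also obtain the Gaussian limit of the common search, and from it a location test with unknown scatter and its local power.
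\end{abstract}

\section{Introduction}

The forward search fits a model to a growing subset of the data, so that outliers and clusters reveal themselves by entering late (see Hadi (1992) and Atkinson, Riani and Cerioli (2004)). We first recall its construction. Throughout, $Y_1,\dots,Y_n$ are independent observations from a law $P$ on $\R^d$ with a continuous and everywhere positive density $f$, and $d\ge2$ is fixed. For a set $S$ of more than $d$ indices, let $\hat\mu(S)$ and $\hat\Sigma(S)$ be the mean and the covariance matrix, with divisor $|S|$, of the corresponding observations. A \emph{forward search} is a sequence $S_{m_0},\dots,S_n$ with $|S_m|=m$, in which $S_{m_0}$ is arbitrary and $S_{m+1}$ consists of the $m+1$ observations with the smallest squared distances
\[
(Y_i-\hat\mu(S_m))^\top\hat\Sigma(S_m)^{-1}(Y_i-\hat\mu(S_m)).
\]
Observations may leave the subset as well as enter it. Ties are broken by index, so two searches that meet stay together.

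Chakraborty and Dhar (2018) base a location test on a simplified version, in which the distances are computed once, from the hypothesised centre and a known scatter matrix. They leave open what happens when the search itself estimates the scatter, and what the limit law is for non-elliptical data. Both questions concern the full recursion, which has a growing number of iterations and exponentially many possible starts.

For this recursion, Cerioli, Farcomeni and Riani (2014) proved strong consistency at the normal model. Johansen and Nielsen (2016) obtained Gaussian limits for the regression version, given an initial estimator that converges faster than $n^{-1/4}$. Butler, Davies and Jhun (1993) and Cator and Lopuha\"a (2010, 2012) developed the asymptotics of the related minimum covariance determinant (MCD) estimator, which is defined by a global minimisation. Numerical work suggests something stronger than any such approximation. Searches from random starts are seen to merge into identical trajectories, and the trajectories that survive are used to detect clusters (see Atkinson and Riani (2007) and Atkinson, Riani and Cerioli (2008)). We know of no proof of this merging.

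Our objective is to prove it for all starts simultaneously. Contraction of the population recursion is not enough. The sample recursion is piecewise constant, and two subsets that differ in a few observations can go on differing. We show that the sample contains \emph{bottlenecks}: subsets with so few observations near their boundary that every nearby search has to pass through them.

Section 2 states the results on coalescence. Section 3 gives the limit law and the test, and Section 4 contains concluding remarks. The proofs are in Appendix A, and Appendix B establishes the properties of the population recursion on which they rest.

\section{Coalescence of the Search along with its Threshold}

We consider two classes of densities.

\smallskip\noindent\textbf{(E)} $f(y)=g((y-\mu)^\top\Sigma^{-1}(y-\mu))$, where $g$ is continuous and strictly decreasing on $[0,\infty)$.

\smallskip\noindent\textbf{(U)} $f$ is $C^2$ and attains its maximum at a point $\mu$, and for some $c>0$,
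\begin{gather}
(y'-y)^\top\nabla\log f(y)\ge \frac{c\,|y'-y|^2}{1+|y|^2}\quad\text{whenever }f(y')\ge f(y),\tag{U1}\\
\limsup_{|y|\to\infty}\ (y-\mu)^\top\nabla\log f(y)<-d.\tag{U2}
\end{gather}

Condition (U1) asks for convex level sets with some curvature, and (U2) is a mild form of integrability. No symmetry is required. Class (U) contains the normal, Student and Cauchy laws, and all $C^2$ strongly log-concave densities, such as the skew-normal. It also contains the densities proportional to $(1+Q)^{-q}$, where $q\ge d$ and $Q\ge0$ is $C^2$ with $cI\preceq\nabla^2Q\preceq CI$.

\hd{Theorem 2.1.}{\it Assume (E) or (U). There is $\bar\gamma>0$, equal to $1$ under (E), with the following property. If $0<\alpha<\bar\gamma$ and $\alpha<\beta<1$, then with probability tending to one, all forward searches with $m_0\le\alpha n$ have the same subset $S_m$ for every $m\ge\beta n$.}

\hd{Remark 2.1.} Let $\alpha$ and $\beta$ decrease slowly to zero. It follows that for every $k_n=o(n)$ there is $m_n=o(n)$ such that all searches with $m_0\le k_n$ are identical from step $m_n$ on, with probability tending to one. The start may be chosen by an adversary who sees the data; it may, for instance, consist of the most extreme observations.

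\subsection{The Early Steps}

The next theorem locates the subset size at which the start ceases to matter to first order.

\hd{Theorem 2.2.}{\it Assume (U), and let $m\to\infty$ with $m=o(n)$. Let $\Delta_n$ be the maximum of $|S_{2m}\triangle S'_{2m}|/m$ over all pairs of searches with initial sizes at most $m$. Then $\Delta_n\to0$ in probability if and only if
\[
m/n^{4/(d+4)}\to\infty .
\]
In that case every $S_{2m}$ agrees, up to $o_p(m)$ observations, with the $2m$ observations closest to $\mu$ in the metric $-\nabla^2f(\mu)$. If $m=O(n^{4/(d+4)})$, then with probability bounded away from zero, two searches started at size $m$ are still disjoint at step $2m$.}

\hd{Remark 2.2.} The threshold is an analogue of the critical bandwidth at which kernel density estimators acquire spurious modes (see Mammen, Marron and Fisher (1992)). The proof of the last assertion uses only that $f$ oscillates by $O(m^{-1/2})$ on a ball of radius $C(m/n)^{1/d}$ about $\mu$. For the generator $g(t)\propto e^{-t^{100}}$ studied by Chakraborty and Dhar (2018), that assertion therefore holds up to $m=n^{400/(400+d)}$. Flatter generators reach any given $m=o(n)$.

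\subsection{Arbitrary Densities}

Let $B$ be the closed unit ball. Write $x=(a,\Gamma)$ for a centre $a$ and a positive definite shape matrix $\Gamma$ with $\det\Gamma=1$. Let $E_\gamma(x)$ be the ellipsoid $a+\rho\Gamma^{1/2}B$ of probability $\gamma$. The \emph{population step} $T_\gamma(x)$ is the pair formed by the mean of $P$ conditioned on $E_\gamma(x)$ and its covariance matrix scaled to determinant one. The pair $x(S)$ is formed in the same way from $\hat\mu(S)$ and $\hat\Sigma(S)$.

The map $T$ is $C^1$ in $(x,\gamma)$. A fixed point of $T_\gamma$ is \emph{attracting} if $DT_\gamma$ has spectral radius less than one there. By the implicit function theorem, it then lies on a $C^1$ curve $\gamma\mapsto x_\gamma$ of such points, which we call an \emph{attracting branch}.

\hd{Theorem 2.3.}{\it Let $f$ be any continuous positive density, and let $x_\alpha$ be an attracting fixed point of $T_\alpha$. There is a neighbourhood $\mathcal N$ of $x_\alpha$ such that, for every $\beta>\alpha$, with probability tending to one, all searches with $x(S_{\lceil\alpha n\rceil})\in\mathcal N$ have the same subset $S_m$ for every $m\ge\beta n$.}

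\medskip
For clustered data, each attracting branch thus carries exactly one trajectory. This is the pattern on which cluster detection by random starts relies.

\section{Asymptotic Distribution and Power under Local Alternatives}

Let $x_\gamma=(a_\gamma,\Gamma_\gamma)$ be a fixed point of $T_\gamma$. The map $y\mapsto\rho^{-1}\Gamma_\gamma^{-1/2}(y-a_\gamma)$ that takes $E_\gamma(x_\gamma)$ to $B$ defines the \emph{standard coordinates} at level $\gamma$. In these coordinates, $P$ conditioned on $B$ has mean zero and covariance $sI$ for some $s>0$. Write $H^0=H-(\tr H)I/d$. We represent a pair $(a,\Gamma)$ by the vector $u$, and define $\phi$, as follows:
\[
u=\bigl(\sqrt\gamma\,a,\ \sqrt{\gamma s/2}\,\log\Gamma\bigr),\qquad
\phi(z)=\bigl(z/\sqrt\gamma,\ (zz^\top)^0/\sqrt{2\gamma s}\bigr).
\]
Both lie in a Euclidean space of dimension $D=d(d+3)/2-1$, with the Frobenius norm on matrices. We write $u(S)$ for the vector representing $x(S)$. Let $\nu$ be the measure on the unit sphere whose density with respect to surface area is the density of $P$ in these coordinates. Let $\bar\phi$ be the $\nu$-average of $\phi$, and put
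\[
\Lambda=\int(\phi-\bar\phi)(\phi-\bar\phi)^\top d\nu,\qquad
\G\psi=n^{-1/2}\sum_{i=1}^n(\psi(Y_i)-P\psi).
\]

Under (E) or (U), $T_\gamma$ has a unique fixed point for $\gamma<\bar\gamma$, and it is attracting (Properties 1 and 4 in Appendix B). Let $(0,\gamma^*)$ be the maximal interval to which this attracting branch extends. Under (E), $\gamma^*=1$. Let $\mu_\gamma$ and $\Sigma_\gamma$ be the mean and covariance of $P$ conditioned on $E_\gamma(x_\gamma)$.

\hd{Theorem 3.1.}{\it Assume (E) or (U). Let $\mathcal I\subset(0,\gamma^*)$ be a compact interval and let $k_n=o(n)$. Uniformly in $\gamma\in\mathcal I$ and over all searches with $m_0\le k_n$, in the standard coordinates at level $\gamma$,
\begin{equation}\label{lin}
\sqrt n\,u(S_{\lfloor\gamma n\rfloor})=(I-\Lambda)^{-1}\,\G[(\phi-\bar\phi)1_B]+o_p(1).
\end{equation}
The process $\sqrt n\,(\hat\mu(S_{\lfloor\gamma n\rfloor})-\mu_\gamma,\ \hat\Sigma(S_{\lfloor\gamma n\rfloor})-\Sigma_\gamma)$ converges weakly in $\ell^\infty(\mathcal I)$ to a centred Gaussian process.}

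\medskip
Under (E) the limit is explicit. Let $q_\gamma$ be the $\gamma$-quantile of $Q=(Y_1-\mu)^\top\Sigma^{-1}(Y_1-\mu)$, and put
\[
v_\gamma=\E[Q\,1\{Q\le q_\gamma\}]/d,\qquad
\lambda_\gamma=g(q_\gamma)\operatorname{vol}(E_\gamma(x_\gamma))/\gamma<1.
\]
The location process converges to $\Sigma^{1/2}\mathbb W(v_\gamma)/\{\gamma(1-\lambda_\gamma)\}$, where $\mathbb W$ is a standard Brownian motion in $\R^d$. For a single $\gamma$, this is the law of the MCD location estimator found by Butler, Davies and Jhun (1993).

To test $H_0:\mu=\mu_0$ with $\Sigma$ and $g$ unknown, fix $\gamma\in(0,1)$ and put $m=\lfloor\gamma n\rfloor$ and $l=\lceil n^{2/3}\rceil$. Let $r_{(1)}\le\dots\le r_{(n)}$ be the Mahalanobis distances computed from $S_m$. Define
\[
\hat\lambda=\frac{l}{md\log(r_{(m+l)}/r_{(m)})},\qquad
T_n^*=m(1-\hat\lambda)^2(\hat\mu(S_m)-\mu_0)^\top\hat\Sigma(S_m)^{-1}(\hat\mu(S_m)-\mu_0).
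\]

\hd{Corollary 3.1.}{\it Assume (E), and start the search from any data-dependent subset of size at most $k_n=o(n)$. If $\mu=\mu_0+\delta/\sqrt n$, then $T_n^*$ converges weakly to the $\chi^2_d$ law with non-centrality
\[
\gamma^2(1-\lambda_\gamma)^2\,\delta^\top\Sigma^{-1}\delta/v_\gamma .
\]
In particular, $\chi^2_d$ critical values give the correct asymptotic size. The test is consistent against every fixed $\mu\ne\mu_0$.}

\section{Concluding Remarks}

\noindent\textbf{Main contribution:} For the unimodal laws considered here there is asymptotically only one forward search. A start of size $o(n)$ affects no statistic computed from the later subsets. The limit law of this search answers the question of Chakraborty and Dhar (2018) on unknown scatter under (E), and their question on non-elliptical laws under (U) for $\gamma<\gamma^*$.

\hd{Speed of exact merging:} Theorem 2.2 concerns approximate agreement. Our argument gives no useful rate for exact merging, and we do not know whether exact merging also occurs near $n^{4/(d+4)}$.

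\hd{Loss of stability:} If $\gamma^*<1$, the searches remain identical after step $\gamma^*n$, but we do not describe their limit law there. For multimodal densities, we do not treat searches that stay near a non-attracting fixed point.

\section{Appendix A: Proofs}

The letters $c,C$ denote positive constants, and all $O_p$ and $o_p$ terms are uniform over searches. An ellipsoid $E$ \emph{selects} $S$ if $S$ contains every observation interior to $E$ and none outside $E$. Thus $S_{m+1}$ is selected by an ellipsoid with centre and shape $x(S_m)$. Almost surely, no ellipsoid has more than $D+1$ observations on its boundary. Put
\[
M(E)=\int_E(1,y,yy^\top)\,dP,\qquad M_n(S)=\frac1n\sum_{i\in S}(1,Y_i,Y_iY_i^\top).
\]
As $E$ ranges over the ellipsoids in a bounded set, the integrands form a bounded VC class, hence a Donsker class (see van der Vaart and Wellner (1996)). If such an $E$ selects $S$, then
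\begin{equation}\label{mom}
M_n(S)=M(E)+n^{-1/2}\G[(1,y,yy^\top)1_E]+O(1/n).
\end{equation}
We have $x(S)=X(M_n(S))$ and $T_\gamma(x)=X(M(E_\gamma(x)))$ for a smooth map $X$. Polar coordinates show that $M(E)$ is $C^1$ in the parameters of $E$, and that $P(E)$ has a positive derivative in $\rho$. Hence $T$ is $C^1$.

In standard coordinates, let $R(\omega;u,\rho)$, $|\omega|=1$, be the radial function of $a+\rho\Gamma^{1/2}B$. Direct differentiation gives
\begin{equation}\label{der}
\nabla_uR(\omega;0,1)=\phi(\omega),\qquad \partial_\rho R(\omega;0,1)=1,\qquad DX(M(B))[1,z,zz^\top]=\phi(z).
\end{equation}
At fixed mass, the boundary therefore moves by $u^\top(\phi-\bar\phi)$ to first order. So at the fixed point, $DT_\gamma=\Lambda$ and $\partial_\gamma T_\gamma=\bar\phi$ (compare Cator and Lopuha\"a (2010), Theorem 3.1). As $\Lambda$ is symmetric, the fixed point is attracting exactly when $\|\Lambda\|<1$.

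The first lemma iterates a one-step expansion, as Johansen and Nielsen (2016) do for regression.

\hd{Lemma 1:}{\it Let $(x_\gamma)$ be an attracting branch over a compact interval $\mathcal I$, and let $|x|_\gamma$ be the length of the vector $u$ representing $x$ at level $\gamma$. There is $\eta>0$ such that \eqref{lin} holds uniformly over all searches and all $\gamma\in\mathcal I$ for which $|x(S_k)|_{k/n}\le\eta$ at some step $k\le\gamma n-\log^2n$ with $k/n\in\mathcal I$.}

\hd{Proof of Lemma 1:} By compactness there are $\eta>0$ and $\lambda<1$ such that $|T_\gamma x|_\gamma\le\lambda|x|_\gamma$ whenever $|x|_\gamma\le2\eta$. Also, $|x|_\gamma$ is Lipschitz in $\gamma$. Put $e_k=|x(S_k)|_{k/n}$. By \eqref{mom}, $e_{k+1}\le\lambda e_k+O_p(n^{-1/2})$ whenever $e_k\le\eta$. So with probability tending to one the bound $e_k\le\eta$ persists, and $e_k=O_p(n^{-1/2})$ after $\frac12\log^2n$ steps.

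Consider the last $\frac12\log^2n$ steps before $\gamma n$, in the coordinates at level $\gamma$. By \eqref{mom} and asymptotic equicontinuity, the selecting ellipsoids have mass $\gamma-n^{-1/2}\G1_B+o_p(n^{-1/2})$. By \eqref{mom} and \eqref{der},
\[
u(S_{k+1})=\Lambda u(S_k)+n^{-1/2}\G[(\phi-\bar\phi)1_B]+o_p(n^{-1/2}).
\]
Summing the geometric series gives \eqref{lin}.\qed

\medskip
We next need a version of the concentration inequality of Rousseeuw and Van Driessen (1999). Standardise the data by $\hat\mu(S_m)$ and $\hat\Sigma(S_m)$. Let $\mu^+,\Sigma^+$ be the resulting mean and covariance of $S_{m+1}$, and let $r_m$ be the $(m+1)$th smallest distance. The $m$ smallest squared distances sum to at most $md$, so $|\mu^+|^2+\tr\Sigma^+\le d+r_m^2/m$. Therefore
\begin{equation}\label{desc}
\log\det\hat\Sigma(S_{m+1})\le\log\det\hat\Sigma(S_m)+r_m^2/m-\mathcal D_m,
\end{equation}
where $\mathcal D_m=|\mu^+|^2+\tr\Sigma^+-d-\log\det\Sigma^+\ge0$. If $\mathcal D_m\le1$, then $|\mu^+|+|\Sigma^+-I|\le C\sqrt{\mathcal D_m}$.

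\hd{Lemma 2:}{\it Let $\alpha\in(0,1)$. Every search with $m_0\le\alpha n$ has a step $m\in[\alpha n,\alpha n+o_p(n)]$ at which $x(S_m)$ is within $o_p(1)$ of a fixed point of $T_\alpha$.}

\hd{Proof of Lemma 2:} Consider $\alpha n\le m\le(1+\alpha)n/2$. The statements below hold with probability tending to one. By the uniform law of large numbers, every sufficiently thin slab contains fewer than $\alpha n/2$ observations. Hence $\hat\Sigma(S_m)\succeq cI$.

Take a fixed ball that omits fewer than $n\min(\alpha,1-\alpha)/3$ observations. At least $3m/4$ members of $S_m$ have squared distance at most $4d$, so one of them lies in this ball. All observations in the ball then have bounded distance, and so $r_m\le r$ for a constant $r$.

Let $\rho_m=\max_{i\in S_m}|Y_i|$. Split the sum below according to whether $Y_i$ lies in a sufficiently large fixed ball. This gives
\[
\rho_{m+1}\le|\hat\mu(S_m)|+r\|\hat\Sigma(S_m)\|^{1/2}\le(1+r)\Bigl(\frac1m\sum_{i\in S_m}|Y_i|^2\Bigr)^{1/2}\le C+\frac{\rho_m}2 .
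\]
So $\rho_m$ decreases strictly while it exceeds $2C$. Its values are among the $|Y_i|$, so it exceeds $n$ during at most $\#\{i:|Y_i|>n\}=o_p(n)$ steps. After $O(\log n)$ further steps it is at most $2C+1$, and it stays so.

From then on $x(S_m)$ lies in a compact set and $\log\det\hat\Sigma(S_m)$ is bounded. By \eqref{desc}, one of the next $\log n$ steps has $\mathcal D_m\le C/\log n$. At that step, \eqref{mom} gives $T_\alpha x(S_m)-x(S_m)=o_p(1)$. The claim follows by compactness.\qed

\hd{Construction of bottlenecks:} Fix a level $\gamma_0$ interior to an attracting branch. We use its standard coordinates until the end of the proof of Theorem 2.3, and put $\lambda=\|\Lambda\|<1$. In this part, $c,C$ and the constants in $O(\eps)$ terms depend only on $f$ and $x_{\gamma_0}$. The parameters $\eps,L,J,b$ will be chosen in this order, and then $n\to\infty$.

Given a small $\eps>0$, partition the sphere into cells $\Omega_1,\dots,\Omega_K$ of diameter at most $\eps$, with $0<\nu_k=\nu(\Omega_k)\le\eps$. Let $\phi_k$ be the $\nu$-average of $\phi$ on $\Omega_k$. Choose levels $\gamma_1<\dots<\gamma_J$ near $\gamma_0$, with fixed points $u_j$ and ellipsoids $E_j$. They are taken so near $\gamma_0$ that two conditions hold for all ellipsoids close to some $E_j$. First, the derivatives of $R$ and $X$ are within $\eps$ of those in \eqref{der}. Second, the boundaries lie in an annulus on which $r$ and $r^{d-1}f(r\omega)/f(\omega)$ belong to $[1-\eps,1+\eps]$.

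For $u$ representing $(a,\Gamma)$, with $|u-u_j|\le bn^{-1/2}$, define
\[
\psi_{j,u}(y)=\phi(\Gamma^{-1/2}(y-a))\,1\{y\in E_{\gamma_j}(u)\},\qquad \Psi_j(u)=\sum_{i=1}^n\psi_{j,u}(Y_i).
\]
The map $u\mapsto P\psi_{j,u}$ is $C^1$ and vanishes at $u_j$. Call its derivative there $H_j$. At level $\gamma_0$ this derivative is $\Lambda-I$: the moving boundary contributes $\Lambda$ and the integrand contributes $-I$. We may therefore assume $c\le|\det H_j|\le C$.

Let $\mathcal A_j$ be the shell of points within radial distance $n^{-1/3}$ of $\partial E_j$. The surface $\partial E_{\gamma_j}(u)$ and the cones over the cells cut $\mathcal A_j$ into $2K$ pieces. For a piece $Q$, let $Q(t)$ be its part within radial distance $t$ of that surface. Let $N(\cdot)$ count observations, and let $G_j(u)$ be the event that
\begin{equation}\label{good}
(1-\eps)nP(Q(t))-L\le N(Q(t))\le(1+\eps)nP(Q(t))\quad\text{for all pieces $Q$ and all }t\ge0.
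\end{equation}
The upper bound has no additive constant, so it forces an empty gap around the surface. We call $u$ a \emph{bottleneck of level $j$} if $G_j(u)$ holds and $|\Psi_j(u)|\le1$.

Finally, let $\mathcal E_n$ be the event that $|M_n(S)-M(E)|\le n^{-2/5}$ whenever an ellipsoid $E\subset2B$ selects $S$. By the exponential inequality for VC classes, $\Pr(\mathcal E_n^c)$ decays faster than any power of $n$.

\hd{Lemma 3:}{\it Assume $\mathcal E_n$, with $n$ large. Let $u$ be a bottleneck of level $j$, and let $S$ be selected by $E=E_{\gamma_j}(u)$. Let $E'$ be an ellipsoid with centre and shape $v$ whose radial function is within $n^{-1/3}$ of that of $E_j$, and let $E'$ select $S'$. Put $w=n(v-u)$, $w'=n(u(S')-u)$ and $\ell=|S'|-|S|$. Then:

(i) $|w'|\le(\lambda+C\eps)|w|+C(1+|\ell|)$;

(ii) if $\ell=0$ and $|w|\le c/\eps$, then $S'=S$;

(iii) if $P(E')=P(E)$, then $|\ell|\le C\eps|w|+KL$.}

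\hd{Proof of Lemma 3:} Since $|\Psi_j(u)|\le1$, the points $\Gamma^{-1/2}(Y_i-a)$, $i\in S$, have mean $O(1/n)$. Their covariance is within $O(1/n)$ of a multiple of $I$, and the multiple is near $s$. Hence $n|u(S)-u|\le C$. Let $n_k^+$ and $n_k^-$ count the members of $S'\setminus S$ and $S\setminus S'$ in the cone over $\Omega_k$. By \eqref{der},
\begin{equation}\label{step}
w'=\sum_k(n_k^+-n_k^-)\phi_k+O(1+\eps|S\triangle S'|).
\end{equation}
Let $\tau=n(\rho'-\rho)$, where $\rho,\rho'$ are the radii of $E,E'$. The difference of their radial functions, multiplied by $n$, equals $w^\top\phi(\omega)+\tau+O(\eps|w|+\eps|\tau|)$.

If $|\tau|>C|w|$ for a suitable $C$, this difference has a constant strict sign. Then the ellipsoids are strictly nested and $|S\triangle S'|=|\ell|$. In this case (i) and (ii) are immediate, and (iii) is vacuous.

Otherwise, the difference equals $\Delta_k+O(\eps|w|)$ on $\Omega_k$, where $\Delta_k=w^\top\phi_k+\tau=O(|w|)$. By \eqref{good},
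\begin{equation}\label{cnt}
\nu_k\bigl((\Delta_k)_\pm-C\eps|w|\bigr)-L\le n_k^\pm\le\nu_k\bigl((\Delta_k)_\pm+C\eps|w|\bigr).
\end{equation}
As $\nu_k\le\eps$, the integers $n_k^\pm$ are at most $C\eps|w|$, which proves (ii). Equal masses give $\sum_k\nu_k\Delta_k=O(\eps|w|)$, so \eqref{cnt} also proves (iii).

For (i) we use only the upper bounds in \eqref{cnt}. They give $|S\triangle S'|\le C|w|$ and
\[
n_k^+-n_k^-=\nu_k'\Delta_k+O(\eps\nu_k|w|)\quad\text{for some }0\le\nu_k'\le\nu_k .
\]
Let $\phi'$ be the average of the $\phi_k$ with weights $\nu_k'$, taken to be zero if all weights vanish. Put $\Lambda'=\sum_k\nu_k'(\phi_k-\phi')(\phi_k-\phi')^\top$. Second moments are smallest about the mean, so Jensen's inequality gives
\[
0\preceq\Lambda'\preceq\sum_k\nu_k(\phi_k-\bar\phi)(\phi_k-\bar\phi)^\top\preceq\Lambda .
\]
Moreover, $\sum_k\nu_k'\Delta_k\phi_k=\Lambda'w+\phi'\sum_k\nu_k'\Delta_k$ and $\sum_k\nu_k'\Delta_k=\ell+O(\eps|w|)$. Inserting this in \eqref{step} proves (i).\qed

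\hd{Lemma 4:}{\it Let $\eps$ be small enough and let $\eta>0$. For suitable $L,J,b$ and all large $n$, a bottleneck of some level exists with probability at least $1-5\eta$.}

\hd{Proof of Lemma 4:} We apply the second moment method to a count of Kac--Rice type. Let $W_j$ be $n^D$ times the Lebesgue measure of the set of bottlenecks of level $j$.

\emph{Step 1: $W_j$ is bounded.} Assume $\mathcal E_n$, and let $u,v$ be bottlenecks of level $j$. Apply Lemma 3 with $E'=E_{\gamma_j}(v)$. Since $|\Psi_j(v)|\le1$, we have $|w'-w|\le C$. Parts (i) and (iii) then give $|w|\le(\lambda+C\eps)|w|+C(1+KL)$. For small $\eps$ it follows that $W_j\le C_0$ on $\mathcal E_n$, where $C_0$ does not depend on $J$ or $b$.

\emph{Step 2: the probability of \eqref{good}.} We use the theorem of Daniels (1945): if $F_N$ is the empirical distribution function of $N\ge1$ independent uniform variables and $\kappa\ge1$, then $\Pr(F_N(t)\le\kappa t\text{ for all }t\ge0)=1-1/\kappa$.

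Condition on the counts $N(Q)$ and on the observations outside the shell. The pieces are then independent, and $N(Q)/(nP(Q))\to1$ in probability. So all upper bounds in \eqref{good} hold with conditional probability $p+o_p(1)$, where
\[
p=(\eps/(1+\eps))^{2K}.
\]
Apply Chernoff's bound at the values of $t$ for which $nP(Q(t))$ is an integer. It shows that some lower bound fails with conditional probability at most $2K\sum_{k\ge L-1}e^{-\eps^2k/8}+o_p(1)$. Choose $L$ to make this sum at most $\eta p$. Then, for each deterministic $u$,
\begin{equation}\label{one}
\Pr(G_j(u)\mid\text{observations outside }\mathcal A_j)\ge(1-\eta)p-o_p(1).
\end{equation}

For $i\ne j$ the two shells may overlap. The radial functions of $E_i$ and $E_j$ are distinct and analytic, so the set of directions in which the shells overlap has measure $o(1)$. Delete these directions from all pieces. The $4K$ pieces become disjoint, the counts do not increase, and each $P(Q(t))$ changes by a factor $1+o(1)$ uniformly in $t$. Daniels' theorem now gives
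\begin{equation}\label{two}
\Pr(G_i(u)\cap G_j(u')\mid\text{observations outside }\mathcal A_i\cup\mathcal A_j)\le p^2+o_p(1).
\end{equation}

\emph{Step 3: smoothing by interior observations.} Let $i<j$, $u=u_i+\zeta/\sqrt n$ and $u'=u_j+\zeta'/\sqrt n$. Fix closed balls $O_1\subset\operatorname{int}(E_i\cap E_j)$ and $O_2\subset(\operatorname{int}E_j)\setminus E_i$. For large $n$ they miss both shells. Let $\mathcal F$ record which observations lie in each ball, and the values of all other observations. The events $G_i(u)$ and $G_j(u')$ belong to $\mathcal F$.

Let $\xi_r\in\R^{D+1}$ be the sum of $(Y,YY^\top)$ over the observations $Y$ in $O_r$. Given $\mathcal F$, the vectors $\xi_1,\xi_2$ are independent sums of bounded i.i.d.\ terms. A sum of $d+2$ such terms has a bounded density. Indeed, this density is at most a constant times the one for standard normal observations, which is bounded by the normal and Wishart formulae. Hence a power of the characteristic function of one term is integrable.

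Under these conditions, the local limit theorem (Bhattacharya and Ranga Rao (1976), Theorem 19.2) states that the density of the standardised sum differs from its normal limit by $o(1)(1+|x|)^{-3}$, uniformly in $x$. Given $\mathcal F$, the pair $(\Psi_i(u),\Psi_j(u'))$ is an affine function of $(\xi_1,\xi_2)$. Its linear part is block triangular, and converges to a surjection with a two-dimensional kernel. The error bound is integrable over planes, so we may integrate out this kernel.

Let $Z_n$ be the conditional mean of $n^{-1/2}(\Psi_i(u),\Psi_j(u'))$. We have shown that the conditional density of this vector minus $Z_n$ converges uniformly, in probability, to a centred normal density $\varphi$ on $\R^{2D}$. It is also bounded by a constant, except when a ball holds less than half its expected number of observations, which is exponentially unlikely. With $V$ the volume of the unit ball in $\R^D$, we obtain
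\[
n^D\Pr(u,u'\text{ are bottlenecks of levels }i,j)=V^2\,\E[\varphi(Z_n)1_{G_i(u)}1_{G_j(u')}]+o(1),
\]
and the left side is bounded uniformly in $|\zeta|,|\zeta'|\le b$.

Now $Z_n=\sqrt nP\chi_n+\G\chi_n$, where $\chi_n$ is $(\psi_{i,u},\psi_{j,u'})$ with its values on each $O_r$ replaced by their $P$-average there. We have $\sqrt nP\chi_n\to(H_i\zeta,H_j\zeta')$. Also $\chi_n\to\chi$ in $L^2(P)$, where $\chi$ does not depend on $\zeta,\zeta'$. Thus
\[
Z_n=(H_i\zeta,H_j\zeta')+Z_n^0+o_p(1),\qquad Z_n^0=\G[\chi1_{(\mathcal A_i\cup\mathcal A_j)^c}].
\]
The vector $Z_n^0$ is tight and depends only on the observations outside the shells. Apply \eqref{two} and integrate over $\zeta,\zeta'$. Since $\varphi$ integrates to one whatever the shift,
\[
\limsup\E W_iW_j\le\pi_i\pi_j,\qquad\text{where }\pi_j=Vp/|\det H_j|\ge cp .
\]
The same argument with a single ball and \eqref{one} gives $\liminf\E W_j\ge(1-\eta)^2\pi_j$ for all $j\le J$, once $b$ is large.

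\emph{Step 4.} Put $W=1_{\mathcal E_n}\sum_jW_j$. Since $W_j=O(n^{D/2})$ always, the indicator changes the mean by $o(1)$. Therefore
\[
\liminf\Pr(W>0)\ge\liminf\frac{(\E W)^2}{\E W^2}\ge\frac{(1-\eta)^4(\sum_j\pi_j)^2}{(\sum_j\pi_j)^2+JC_0^2}.
\]
As $\sum_j\pi_j\ge cpJ$, this exceeds $1-5\eta$ for large $J$.\qed

\hd{Proof of Theorem 2.3.:} Continue $x_\alpha$ to an attracting branch on some $[\alpha,\alpha']$, and take $\mathcal N$ so small that Lemma 1 applies. Choose $\gamma_0$ and all $\gamma_j$ in $(\alpha,\min(\alpha',\beta))$. Suppose that $\mathcal E_n$ holds and that $u$ is a bottleneck of level $j$, with subset $S$. Then $|S|=\gamma_jn+O(n^{3/5})<\beta n$.

Consider any of the searches in the theorem, at the steps $|S|-\log^2n\le m<|S|$. By Lemma 1, outside an event of vanishing probability, $u(S_m)=u_j+O(n^{-2/5})$. The ellipsoid selecting $S_{m+1}$ has mass $\gamma_j+O(n^{-2/5})$, so Lemma 3 applies to it. Put $w_m=n(u(S_m)-u)$ and $\lambda_1=(1+\lambda)/2$. For small $\eps$, part (i) gives
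\[
|w_{m+1}|\le\lambda_1|w_m|+C(|S|-m).
\]
Consequently $|w_{|S|-1}|\le o(1)+C\sum_{k\ge0}(k+2)\lambda_1^k\le C$, and this constant does not depend on $\eps$. If $\eps$ was chosen small enough, part (ii) gives $S_{|S|}=S$.

So all the searches pass through $S$, and they agree afterwards. By Lemma 4, the limiting probability of this is arbitrarily close to one.\qed

\hd{Proof of Theorem 2.1.:} By Properties 1 and 4, for $\alpha<\bar\gamma$ the map $T_\alpha$ has a single fixed point, which is attracting. By Lemmas 2 and 1, at any fixed level $\alpha''$ slightly above $\alpha$, all searches with $m_0\le\alpha n$ satisfy $x(S_{\lceil\alpha''n\rceil})=x_{\alpha''}+o_p(1)$. Apply Theorem 2.3 with $\alpha''<\beta$.\qed

\hd{Proof of Theorem 2.2.:} By affine equivariance, assume $\mu=0$ and $\nabla^2f(0)=-f(0)I$. Put $\gamma=m/n$ and define $h$ by $\gamma=f(0)\operatorname{vol}(B)h^d$. The condition of the theorem is $mh^4\to\infty$. The defect $\dfc(E)$ and the reach $\varrho(E)$ of an ellipsoid are defined in Appendix B.

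For $E=a+AB$, let $\err(E)=1+|\sqrt n\,\G[(1,z,zz^\top)1_E]|$, where $z=A^{-1}(y-a)$. These functions form a bounded VC class. The relative deviation inequalities of Vapnik and Chervonenkis, applied to their level sets, show that with probability tending to one,
\begin{equation}\label{vc}
\err(E)\le C\bigl(\sqrt{nP(E)\log n}+\log n\bigr)\quad\text{for all }E.
\end{equation}
We also use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). For a VC class with envelope $1_U$ and second moments at most $\sigma^2\le P(U)$, it bounds $\E\sup|\sqrt n\,\G|$ by $C(\sqrt{n\sigma^2\mathcal L}+\mathcal L)$, where $\mathcal L=\log(CP(U)/\sigma^2)$. Take $U=2^khB$, apply Markov's inequality and sum over $k$. This gives
\begin{equation}\label{peel}
\err(E)\le O_p(\sqrt m)\,(1+\varrho(E)/h)^{2/(d+1)}\quad\text{for all $E$ with }P(E)\le3\gamma .
\end{equation}

\emph{Sufficiency.} Let $m\le k\le2m$. The ellipsoid $E^0$ on which the squared distance computed from $S_k$ is at most $4d$ contains at least $3k/4$ observations. By \eqref{vc}, $P(E^0)\ge0.7k/n$. Since $f$ is bounded, $\det\hat\Sigma(S_k)\ge c\gamma^2$. By Property 2 and \eqref{vc}, a fixed dilate of $E^0$ contains more than $k+1$ observations, so $r_k\le C$. The ellipsoid $E^k$ selecting $S_{k+1}$ has mass $(1+o(1))k/n$, and if $\mathcal D_k\le1$, then
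\[
\dfc(E^k)\le C\sqrt{\mathcal D_k}+C\err(E^k)/m .
\]

By (U2), $\max_i|Y_i|\le n^C$ with probability tending to one, so $\log\det\hat\Sigma(S_m)\le C\log n$. By \eqref{desc}, one of the first $m/3$ steps after $m$ has $\mathcal D_k\le C(\log n)/m$. At that step,
\[
\dfc(E^k)\le C\sqrt{(\log n)/m}=o(\gamma^{2/(d+1)}),
\]
because $m^{-1/2}=o(\gamma^{2/d})$ and $m$ exceeds a power of $n$. Property 4 now gives $\varrho(E^k)\to0$. Hence $\operatorname{vol}(E^k)\le C\gamma$ and $\det\hat\Sigma(S_{k+1})\le C\gamma^2$.

By \eqref{desc} again, one of the next $m/3$ steps has $\mathcal D_k\le C/m$. At that step $\varrho(E^k)\to0$ as before, and by \eqref{peel},
\[
\dfc(E^k)\le o_p(h^2)\,(1+\varrho(E^k)/h)^{2/(d+1)} .
\]
If $\varrho(E^k)\ge Ch$, Property 4 gives $\dfc(E^k)\ge ch^2(\varrho(E^k)/h)^{2/(d+1)}$, a contradiction. So $\varrho(E^k)\le Ch$ and $\dfc(E^k)=o_p(h^2)$.

Represent $x(S_k)$ by $v_k=(a/h,\log\Gamma)$. At the step just found, $v_k$ lies in a compact set, and Property 3 with $\eps=h^2$ gives $v_k=o_p(1)$. From then on, Property 3 and \eqref{peel} give
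\[
|v_{k+1}|\le(1-ch^2)|v_k|+o_p(h^2),
\]
so $v_{2m-1}=o_p(1)$. The ellipsoid selecting $S_{2m}$ therefore lies between the centred balls of radii $(2^{1/d}\pm o_p(1))h$. By \eqref{vc}, both balls contain $2m+o_p(m)$ observations, which proves the claim.

\emph{Necessity.} By passing to a subsequence, it suffices to prove the last assertion of the theorem. So let $mh^4=O(1)$; then $f$ oscillates by $O(m^{-1/2})$ on $9hB$. We use a change of measure.

Fix a unit vector $e$ and a constant $M$, and put $y_\pm=\pm5he$ and $\eps=M/\sqrt m$. Let $f_n=f$ outside the balls $U_\pm=y_\pm+4hB$. On $U_\pm$, let
\[
f_n(y)=c_n\bigl(1-\eps|y-y_\pm|^2/(2h^2)\bigr),
\]
where $c_n$ makes $f_n$ a density. Then $f_n/f-1$ is $O(m^{-1/2})$ and is supported on a set of mass $O(m/n)$. So the likelihood ratio of the two samples has second moment at most some $C_M$ under $f$.

Now sample from $f_n$, and start two searches from the $m$ observations closest to $y_+$ and to $y_-$. Define $v_k$ as above, with the origin at $y_\pm$. Let $\zeta_n=\sup\err(E)/\sqrt m$, the supremum being over $E\subset U_+\cup U_-$. The maximal inequality gives $\limsup\E\zeta_n\le C$, independently of $M$. By symmetry, the population step fixes $v=0$. Hence $|v_m|\le C\zeta_n/\sqrt m$, and by Property 3,
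\[
|v_{k+1}|\le(1-cM/\sqrt m)|v_k|+C\zeta_n/\sqrt m\qquad(m\le k<2m),
\]
provided that $|v_k|\le\eta$, $\zeta_n\le M$ and $n$ is large. Here the selecting ellipsoid lies in $U_\pm$, because the concentric ellipsoid of mass $3\gamma$ does and contains more than $2m$ observations.

For large $M$, with probability at least $1/2$ we have $\zeta_n\le M$ and $C\zeta_n\le c\eta M$. Then $|v_k|\le\eta$ throughout, and the two searches stay in $U_+$ and $U_-$ until step $2m$. By the Cauchy--Schwarz inequality, this event has probability at least $1/(4C_M)$ under $f$.\qed

\hd{Proof of Theorem 3.1.:} Apply Lemma 2 at a level below $\bar\gamma$ and below $\mathcal I$. Lemma 1 then gives \eqref{lin}. Insert it in \eqref{mom}, whose first component determines the mass of the selecting ellipsoid. This shows that $\sqrt n\{M_n(S_{\lfloor\gamma n\rfloor})-M(E_\gamma(x_\gamma))\}$ equals, up to $o_p(1)$, a linear function of $\G[(1,y,yy^\top)1_{E_\gamma(x_\gamma)}]$ with coefficients continuous in $\gamma$. The Donsker property and the delta method finish the proof.\qed

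\hd{Proof of Corollary 3.1.:} By Property 1, the location part of \eqref{lin} reads
\[
\sqrt n(\hat\mu(S_m)-\mu)=\frac{\G[(y-\mu)1_{E_\gamma(x_\gamma)}]}{\gamma(1-\lambda_\gamma)}+o_p(1).
\]
This gives the Brownian limit stated in Section 3. Also $\hat\Sigma(S_m)\to v_\gamma\Sigma/\gamma$ in probability.

The shell between the distances $r_{(m)}$ and $r_{(m+l)}$ has mass $l/n+O_p(n^{-1/2})$ by \eqref{mom}. The density on it tends to $g(q_\gamma)$, and its volume is $(1+o_p(1))\operatorname{vol}(E_\gamma(x_\gamma))\,d\log(r_{(m+l)}/r_{(m)})$. So $\hat\lambda\to\lambda_\gamma$ in probability. Translating the data does not change the family of all searches, so these limits hold along any sequence of centres $\mu$. All assertions follow.\qed

\section{Appendix B: Properties of the Population Step}

Write an ellipsoid as $E=a+AB$, where $A$ is symmetric with eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$ and unit eigenvectors $e_1,\dots,e_d$. Let $Y$ have law $P$ conditioned on $E$, and let $Z=A^{-1}(Y-a)$, with density $F$ on $B$. The \emph{defect} and the \emph{reach} of $E$ are
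\[
\dfc(E)=|\E Z|+|(\E ZZ^\top)^0|,\qquad\varrho(E)=|a|+\sigma_1 .
\]
A pair $x$ is a fixed point of $T_\gamma$ exactly when $E_\gamma(x)$ has defect zero.

\hd{(Property 1) Elliptical laws:}{\it Under (E), for every $\gamma\in(0,1)$, the only fixed point of $T_\gamma$ is $(\mu,\Sigma/(\det\Sigma)^{1/d})$. It is attracting, $\bar\phi=0$, and $\Lambda$ is block diagonal with location block $\lambda_\gamma I$.}

\hd{Proof:} Uniqueness follows by reflection, as for the MCD functional in Butler, Davies and Jhun (1993). Take $\mu=0$, $\Sigma=I$ and $A$ diagonal. If $a_i\ne0$, reflecting $z_i$ shows that $a_i\E Z_i<0$. If $a=0$ and $\sigma_i>\sigma_j$, exchanging $z_i$ and $z_j$ shows that $\E Z_i^2<\E Z_j^2$. So only centred balls have defect zero.

In standard coordinates, the density equals a constant $f_1$ on the sphere and exceeds it inside. By symmetry, $\bar\phi=0$ and $\Lambda$ has two scalar blocks. They equal $f_1\operatorname{vol}(B)/\int_Bf=\lambda_\gamma$ and $f_1\int_Bz_1^2\,dz/\int_Bz_1^2f\,dz$. Both are less than one.\qed

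\medskip
From now on, assume (U) with $\mu=0$. By (U1), $f$ cannot attain its minimum over a segment at an interior point, so $f$ is quasi-concave. Taking $y'=0$ in (U1) shows that $\nabla^2f(0)$ is negative definite, and we normalise it to $-f(0)I$. By (U2), $f(y)\le C(1+|y|)^{-d-\kappa}$ for some $\kappa>0$.

\hd{(Property 2) Doubling:}{\it There are $C_1,c_1>0$ such that $P(a+C_1AB)\ge\min(2P(E),c_1)$ for every ellipsoid $E=a+AB$.}

\hd{Proof:} Let $U=\{f\ge0.9f(0)\}$ and $c_1=P(U)$. If the dilate contains $U$, we are done. Otherwise some $y_1\in U$ has $t=|A^{-1}(y_1-a)|>C_1$. The maps $y\mapsto y+(3j/t)(y_1-y)$, $j=0,1,2$, send $E$ to disjoint subsets of $a+7AB$. By quasi-concavity, each image has mass at least $0.9(1-6/C_1)^dP(E)$. Take $C_1$ large.\qed

\hd{(Property 3) Near the mode:}{\it Let $\eps\to0$. Suppose that, after translation and rescaling, a density equals $c_\eps(1+\eps k_\eps(y))$ on a region containing the ellipsoids considered, where $k_\eps\to-|y|^2/2$ in $C^2$. Let $T$ be its population step at mass $c_\eps\operatorname{vol}(B)\rho^d$, $\frac12\le\rho\le2$, in the coordinates $v=(a,\log\Gamma)$. For $v$ in a compact set, the corresponding ellipsoid has defect at least $c\eps|v|-o(\eps)$. Moreover $T(0)=o(\eps)$, and there are $\eta,c>0$ depending only on $d$ such that $\|DT(v)\|\le1-c\eps$ for $|v|\le\eta$ and small $\eps$.}

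\medskip
This applies to $f$ rescaled by $h$, with $\eps=h^2$.

\hd{Proof:} All expansions below hold in $C^1$ as functions of $v$. The mass constraint gives the radius $\rho+O(\eps)$. So $F(z)$ is proportional to $1-\frac\eps2|a+\rho\Gamma^{1/2}z|^2+o(\eps)$. Integration over $B$ gives
\[
\E Z=-\frac{\eps\rho\,\Gamma^{1/2}a}{d+2}+o(\eps),\qquad
(\E ZZ^\top)^0=-\frac{\eps\rho^2\,\Gamma^0}{(d+2)(d+4)}+o(\eps).
\]
This proves the bound on the defect. It also shows that the step sends $(a,\Gamma)$ to
\[
(a,\Gamma)-\eps\rho^2\Bigl(\frac{\Gamma a}{d+2},\ \frac{\Gamma\,\Gamma^0}{d+4}\Bigr)+o(\eps).
\]
The bracket vanishes at $v=0$. Its derivative there has the scalar blocks $1/(d+2)$ and $1/(d+4)$. The remaining assertions follow.\qed

\hd{(Property 4) Away from the mode:}{\it There are $\bar\gamma,c,C_2>0$ such that every ellipsoid with mass $\gamma<\bar\gamma$ and reach $\varrho\ge C_2\gamma^{1/d}$ satisfies
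\begin{equation}\label{far}
\dfc(E)\ge c\,\{\gamma\min(1,\varrho)\}^{2/(d+1)} .
\end{equation}
For $\gamma<\bar\gamma$, the map $T_\gamma$ has a unique fixed point, and it is attracting.}

\hd{Proof:} We may assume that $\delta=\dfc(E)$ is smaller than any prescribed constant. Property 2, applied to $a+C_1^{-1}AB$, gives $s=\E|Z|^2/d\ge c$. Hence $\operatorname{Var}(e_1^\top Z)\ge c$.

Put $w=(1-|Z|^2)/2$, $G=\nabla\log F(Z)$ and $\theta=\E w-s$. Integration by parts gives
\begin{equation}\label{ibp}
\E[wG]=\E Z=O(\delta),\qquad\E[wZG^\top]=\E ZZ^\top-(\E w)I=-\theta I+O(\delta).
\end{equation}
Let $z_*$ maximise $F$ on $B$. Let $z_0=-A^{-1}a$ be the position of the mode, and put $t=|z_0|$. By (U1),
\[
\xi_*=(z_*-Z)^\top G\ge\frac{c|A(Z-z_*)|^2}{1+\varrho^2},\qquad
\xi_0=(z_0-Z)^\top G\ge\frac{c|Y|^2}{1+|Y|^2}.
\]
By \eqref{ibp},
\begin{equation}\label{xi}
\E[w\xi_*]=d\theta+O(\delta),\qquad\E[w\xi_0]=d\theta+O((1+t)\delta).
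\end{equation}
At the point $(z+z_*)/2$, the density is at least $F(z)$ and the weight $w$ is at least $|z-z_*|^2/8$. This change of variables gives $\E[w|A(Z-z_*)|^2]\ge c\sigma_1^2\,\E(e_1^\top(Z-z_*))^4\ge c\sigma_1^2$. Writing $\bar\sigma_i=\sigma_i/(1+\varrho)$, we obtain
\begin{equation}\label{sig}
c\bar\sigma_1^2\le\theta+C\delta .
\end{equation}
We next show that $\theta\le C\delta$, in two cases.

\emph{Case 1: $t\ge4d+1$.} Write $z_0-z_*=\ell e$ with $|e|=1$, so that $\ell\ge4d$. By \eqref{ibp} and \eqref{xi},
\[
\ell(-\theta+O(\delta))=\E[w(1+e^\top Z)(\xi_0-\xi_*)]\ge-2\E[w\xi_*]=-2d\theta+O(\delta).
\]
Hence $\theta\le C\delta$.

\emph{Case 2: $t<4d+1$.} Here $\varrho\le C\sigma_1$. We first show that $E$ lies in a fixed bounded set. By \eqref{xi}, $\E[w(d-\xi_0)]=ds+O(\delta)>0$. By (U2), $\xi_0>d$ when $Y$ is outside a fixed ball. So $E$ has a point $y_1$ in that ball.

Let $\Omega$ be the set of directions in which $E$ extends to distance at least one from $y_1$. Polar coordinates about $y_1$ give $\gamma\ge c|\Omega|$ and $P(E\setminus(y_1+rB))\le C|\Omega|r^{-\kappa}$ for $r\ge1$. Therefore
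\[
c\le\operatorname{Var}(e_1^\top Z)\le r^2/\sigma_1^2+Cr^{-\kappa}.
\]
A large fixed $r$ shows that $\sigma_1$, and hence $\varrho$, is bounded.

On a bounded set, $f\ge c$ and $|\nabla\log f(y)|\le C|y|$. The first bound gives $\sigma_d\le C\gamma^{1/d}\le C\sigma_1/C_2$. The second, with the $(e_d,e_d)$ entry of \eqref{ibp}, gives $\theta\le C\delta+C\sigma_d\varrho\le C\delta+C\sigma_1^2/C_2$. For large $C_2$, \eqref{sig} now yields $\theta\le C\delta$.

In both cases, \eqref{sig} gives $\bar\sigma_1^2\le C\delta$ and $|\theta|\le C\delta$. Put $\bar\varrho=\varrho/(1+\varrho)$. We claim that $\bar\varrho\,\bar\sigma_d\le C\delta$. This is clear if $|a|\le2\sigma_1$, since then $\bar\varrho\le3\bar\sigma_1$. Otherwise $|Y|\ge\varrho/3$. As $\E w=s+\theta\ge c$, \eqref{xi} gives $c\bar\varrho^2\le C(1+t)\delta\le C\delta\varrho/\sigma_d$, which is the claim.

Since $\bar\sigma_1$ is small, $1+|y|\ge(1+\varrho)/2$ on $E$. Hence
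\[
\gamma\le C\bar\sigma_1^{\,d-1}\bar\sigma_d\le C\delta^{(d+1)/2}/\bar\varrho ,
\]
and \eqref{far} follows.

Finally, let $\gamma=f(0)\operatorname{vol}(B)h^d$. By \eqref{far}, the ellipsoid of a fixed point has reach at most $Ch$, and its volume is at least $\operatorname{vol}(B)h^d$. So $v=(a/h,\log\Gamma)$ lies in a compact set, and Property 3 gives $v=o(1)$ as $\gamma\to0$. By the same property, $T_\gamma$ is a strict contraction of the ball $|v|\le\eta$ into itself. This gives existence, uniqueness and attraction.\qed

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Atkinson, A. C. and Riani, M. (2007). Exploratory tools for clustering multivariate data. \emph{Comput. Statist. Data Anal.} 52, 272--285.

Atkinson, A. C., Riani, M. and Cerioli, A. (2004). \emph{Exploring Multivariate Data with the Forward Search}. Springer.

Atkinson, A. C., Riani, M. and Cerioli, A. (2008). Monitoring random start forward searches for multivariate data. In \emph{COMPSTAT 2008}. Physica-Verlag.

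Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Butler, R. W., Davies, P. L. and Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. \emph{Ann. Statist.} 21, 1385--1400.

Cator, E. A. and Lopuha\"a, H. P. (2010). Asymptotic expansion of the minimum covariance determinant estimators. \emph{J. Multivariate Anal.} 101, 2372--2388.

Cator, E. A. and Lopuha\"a, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. \emph{Bernoulli} 18, 520--551.

Cerioli, A., Farcomeni, A. and Riani, M. (2014). Strong consistency and robustness of the Forward Search estimator of multivariate location and scatter. \emph{J. Multivariate Anal.} 126, 167--183.

Chakraborty, C. and Dhar, S. S. (2018). A test for multivariate location parameter in elliptical model based on forward search method. arXiv:1804.03942.

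Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A} 183, 405--435.

Hadi, A. S. (1992). Identifying multiple outliers in multivariate data. \emph{J. Roy. Statist. Soc. B} 54, 761--771.

Johansen, S. and Nielsen, B. (2016). Analysis of the Forward Search using some new results for martingales and empirical processes. \emph{Bernoulli} 22, 1131--1183.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. \emph{Probab. Theory Related Fields} 91, 115--132.

Rousseeuw, P. J. and Van Driessen, K. (1999). A fast algorithm for the minimum covariance determinant estimator. \emph{Technometrics} 41, 212--223.

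van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
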